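# Sharp Budget Constants for Constrained Online Learning with Noisy Gradients on Symmetric Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine leading constants of the regret–budget tradeoff in constrained online convex optimization with unbiased noisy feedback, a fixed feasible comparator, and an adversary that sees the current action. Let $L$ be the domain's diameter times the root-mean-square gradient bound. Consider regret $C\sqrt T$, with $C>L/2$, on a centrally symmetric domain of dimension at least two. With exact constraint values and finite-variance gradients, the optimal expected budget violation is $(L/\sqrt8+o(1))\sqrt{T\log T}$. The same coefficient is the limit as value noise vanishes. The logarithm, known to be necessary for noisy values, is therefore forced by gradient noise alone, and we show that it is needed even on an interval. If the gradient estimates have bounded third moments, the optimal coefficient drops to $L/\pi$. If, in addition, value observations are noisy, with second moment at most $s^2$ and bounded third moment, it is $s/\cos\theta$, where $\theta\tan\theta=L/(2s)$. One dimension-free algorithmic template attains all three constants. The constant under finite variance alone, at a fixed positive level of value noise, remains open.

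## 1 Introduction

In constrained online convex optimization, a learner picks an action $x_t$, pays a loss $\ell_t(x_t)$, and overspends a resource by $\gamma_t(x_t)$. Its *budget violation* is the largest total overspend in a window of consecutive rounds. The paper *Constrained Online Learning with Noisy Constraint Values* (Anonymous, 2026; NCV below) studies this quantity when values and gradients are observed with finite-variance errors. Its LEDGER algorithm has $O(\sqrt T)$ regret and budget violation of order $\sqrt{L^2+\sigma^2}\sqrt{T\log T}$, where $\sigma^2$ bounds the variance of the value error. Its lower bound has order $\sigma\sqrt{T\log T}$.

That lower bound disappears with $\sigma$, and NCV (Sec. 4.5) leaves the case of vanishing or zero value noise open. One might expect the logarithm to disappear too, since a learner with exact values knows whenever it has violated a constraint.

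We show that it does not. An exact value establishes that the played action was infeasible. To retreat without risking regret, the learner must know which *other* actions are infeasible, and here it relies on noisy gradients. We compute the cost of this uncertainty, including its leading constant.

| Feedback | Earlier lower | Earlier upper | This paper |
|---|---|---|---|
| Finite variance, exact values | $0$ | $27.7L$ | exactly $L/\sqrt8\approx0.354L$ |
| Finite variance, value variance $\sigma^2$ | $\sigma/\sqrt8$ | $11.7\sqrt{L^2+\sigma^2}+16L$ | at least $(2\sigma+L)/\sqrt8$; limit $L/\sqrt8$ as $\sigma\downarrow0$ |
| Third moments, exact values | $0$ | $27.7L$ | exactly $L/\pi\approx0.318L$ |
| Third moments, value second moment $s^2$ | $\Omega(s)$ | $11.7\sqrt{L^2+s^2}+16L$ | exactly $s/\cos\theta$ |

*Table 1: Coefficient of $\sqrt{T\log T}$ in the minimax budget violation at regret $C\sqrt T$, on a centrally symmetric domain of dimension at least two. Earlier bounds are from NCV and Aggarwal (2026). The listed earlier upper bounds need $C>4L$; ours need $C>L/2$.*

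**Contributions.** We use the protocol of NCV, in which the comparator is deterministic and the adversary may see the current action.

1. **The logarithm survives exact values.** On every domain and for every fixed $\sigma\ge0$, square-root regret forces budget violation $\Omega((\sigma+L)\sqrt{T\log T})$ (Theorem 3.1). Thus LEDGER has the right order of dependence on $\sigma$. On balls of dimension at least $T^3$, the exact-value bound also holds against an oblivious adversary (Proposition 3.2).
2. **The constant at zero and vanishing value noise.** Under finite variance it is $L/\sqrt8$ on every centrally symmetric domain of dimension at least two. With exact values, its supremum over all domains of the given diameter is $L/2$ (Corollary 4.3).
3. **The constant at every noise level under third moments.** On the same symmetric domains it is $s/\cos\theta$, and $L/\pi$ for exact values (Theorems 3.3 and 4.1). Heavy gradient tails therefore cost exactly a factor $\pi/\sqrt8$ when values are exact.

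These constants hold along the tradeoff curve. For regret allowances $R_T$ ranging from just above the usual unconstrained guarantee up to $o(T)$, replace $\sqrt{T\log T}$ by $\sqrt{2T\log(T/R_T)}$.

**Technical approach.** The lower bounds hide the comparator and use the losses to hold the learner near its posterior mean. A further instance keeps that mean undecided while the learner overspends. The algorithm multiplies a concave regularizer by the hyperbolic cosine of a reflected balance. Under third moments, one explicit trigonometric profile gives both the adversary's strategy and the learner's regularizer.

**Related work.** NCV is the closest work. We borrow three of its devices: reflection with a potential that is flat at zero, a bounded level used only in the analysis, and the transfer from observed to true windows. The preprint of the same title by Aggarwal (2026) has smaller constants and allows hindsight comparators.

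With exact feedback, Sinha and Vaze (2024) obtain $O(\sqrt T\log T)$ hard violation using exponential potentials. Sarkar and Sinha (2026) obtain $O(\sqrt T)$ in fixed dimension when feasible sets are revealed. Our bounds show that this rate is unattainable from exact values and stochastic gradients. Yu, Lee and Lee (2026) treat bounded stochastic constraints without a Slater condition.

Hiding a mean in a rare observation is a classical device (Bahadur and Savage, 1956), used in stochastic optimization by Carmon and Hinder (2024). Our second construction adapts posterior martingales (Aumann and Maschler, 1995) and diffusions conditioned to stay in a domain (Pinsky, 1985). Sharp constants for other online problems appear in McMahan and Orabona (2014) and, through Brownian motion, in Harvey et al. (2020).

## 2 Setting

Let $\mathcal K\subset\mathbb R^d$ be compact and convex, with diameter $D>0$ and circumradius $r$. Jung's theorem gives $D/2\le r\le D/\sqrt2$. A *symmetric body* is a centrally symmetric $\mathcal K$ not contained in a line; it has $r=D/2$.

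On each of $T$ rounds the learner plays $x_t\in\mathcal K$. The adversary chooses convex $G$-Lipschitz functions $\ell_t,\gamma_t$, knowing the past and $x_t$ but not the current noise. Let $\mathcal F_t$ contain all of this, and write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. With $v_t=\gamma_t(x_t)$ and subgradients $p_t,q_t$ of $\ell_t,\gamma_t$ at $x_t$, the learner observes $(\tilde p_t,\tilde q_t,\tilde v_t)$ satisfying

$$\mathbb E_t(\tilde p_t,\tilde q_t,\tilde v_t)=(p_t,q_t,v_t),\qquad \mathbb E_t\|\tilde p_t\|^2,\ \mathbb E_t\|\tilde q_t\|^2\le\widehat G^2. \tag{1}$$

Here $\widehat G\ge G>0$, and the errors may be dependent. Put $L=D\widehat G$ and $\varepsilon_t=\tilde v_t-v_t$. Fix any $M\ge1$ and consider three classes of instances.

- $\mathsf V_\sigma$, for $\sigma\ge0$, requires $\mathbb E_t\varepsilon_t^2\le\sigma^2$. This is the model of NCV.
- $\mathsf M_0$ requires $\tilde v_t=v_t$ and $\mathbb E_t\|\tilde q_t\|^3\le(M\widehat G)^3$.
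- $\mathsf M_s$, for $s>0$, requires $\mathbb E_t\tilde v_t^2\le s^2$, $\mathbb E_t|\tilde v_t|^3\le(Ms)^3$ and $\mathbb E_t\|\tilde q_t\|^3\le(M\widehat G)^3$.

Note that $s$ bounds the observation itself, as $\widehat G$ does in (1). In particular $\mathsf M_s\subseteq\mathsf V_s$.

**Comparators and metrics.** Let $\mathcal U$ be the set of deterministic $u\in\mathcal K$ with $\gamma_t(u)\le0$ for all $t$ almost surely. Every instance has $\mathcal U\neq\emptyset$. Regret is $\mathrm{Reg}_n(u)=\sum_{t\le n}(\ell_t(x_t)-\ell_t(u))$. Terminal, budget and hard violation are

$$\mathrm{CCV}_T=\Big[\sum_tv_t\Big]_+\ \le\ \mathrm{WCV}_T=\max_I\sum_{t\in I}v_t\ \le\ \mathrm{ICV}_T=\sum_t[v_t]_+,$$

where $I$ ranges over possibly empty intervals of rounds.

Fix regret allowances $R=R_T$ such that

$$R=o(T),\qquad \liminf_{T\to\infty}\frac{R}{r\widehat G\sqrt T}>1. \tag{2}$$

Put $\Lambda=\log(T/R)$, so that $\Lambda\to\infty$ and $\Lambda=O(\log T)$. A possibly randomized learner, which knows $T$ and the class $\mathsf C$, is *admissible* if $\mathbb E\mathrm{Reg}_T(u)\le R$ for every instance in $\mathsf C$ and every $u\in\mathcal U$. With infima over admissible learners, define

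$$\underline C(\mathsf C)=\liminf_{T\to\infty}\frac{\inf\sup_{\mathsf C}\mathbb E\mathrm{CCV}_T}{\sqrt{2T\Lambda}},\qquad \overline C(\mathsf C)=\limsup_{T\to\infty}\frac{\inf\sup_{\mathsf C}\mathbb E\mathrm{WCV}_T}{\sqrt{2T\Lambda}}. \tag{3}$$

When these agree, terminal and budget violation have the same leading constant. For $R=\Theta(\sqrt T)$ the denominator is $(1+o(1))\sqrt{T\log T}$.

**A trigonometric profile.** For $s,\tau>0$, define $\theta\in(0,\pi/2)$ and $c=c(s,\tau)$ by

$$s=c\cos\theta,\qquad\tau=c\,\theta\sin\theta. \tag{4}$$

Thus $\theta\tan\theta=\tau/s$, and $c$ extends continuously to $c(0,\tau)=2\tau/\pi$. For $0\le x<1$ set

$$\psi(x)=\frac{\theta\sin\theta\,\sin(\theta x)}{\sin(\theta(1-x))},\quad \beta(x)=\frac{c\sin(\theta(1-x))}{\theta\cos(\theta x)},\quad \mu=s+\psi\beta,\quad V(x)=\int_0^x\psi .$$

**Lemma 2.1 (Profile identities).** *On $[0,1)$,*

$$\psi\beta\ge\tau x,\qquad \tau\beta+s\mu=c^2,\qquad \beta^2(\psi'-\psi^2)=c^2-s^2. \tag{5}$$

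*Moreover $\mu$ is bounded, $\beta=O(1-x)$, and $\psi^{(j)}=O((1-x)^{-1-j})$ for $j=0,1,2$.*

*Proof.* Direct calculation gives

$$\psi\beta=c\sin\theta\tan(\theta x),\qquad \beta=\frac c\theta\big(\sin\theta-\cos\theta\tan(\theta x)\big),\qquad \psi'=\frac{\theta^2\sin^2\theta}{\sin^2(\theta(1-x))}.$$

Substitute these into (5), using (4) and $\tan y\ge y$. The growth bounds follow from $\cos(\theta x)\ge\cos\theta>0$ and $\sin(\theta(1-x))\asymp1-x$. □

## 3 Statistical limits with noisy gradients

All constraints in this section are affine. Appendix A contains the complete proofs.

### 3.1 Finite variance

**Theorem 3.1 (Finite-variance lower bound).** *Let $u_1,\dots,u_n\in\mathcal K$ lie at a common distance $\varrho>0$ from their mean $o$. Let $\phi$ be affine, with $\phi(o)=1$ and $\min_{\mathcal K}\phi\le0$, and put $\bar\phi=\max_i\phi(u_i)$. Then for every $\sigma\ge0$,*

$$\underline C(\mathsf V_\sigma)\ge\frac{\sigma+\varrho\widehat G}{\sqrt2\,\bar\phi}.$$

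*In particular, $\underline C(\mathsf V_\sigma)\ge(\sigma+L/2)/\sqrt2$ if $\mathcal K$ is not a segment. On a segment, half this bound holds.*

*Proof mechanism.* In a noiseless instance, actions near $o$ overspend. In $n$ other instances the feedback is the same until a rare observation reveals that some $u_i$ was feasible throughout. Leaving $o$ before that observation costs regret on average over $i$.

With exact values, the adversary's access to the current action can be replaced by high dimension.

**Proposition 3.2 (Oblivious version).** *Let $\mathcal K$ be a Euclidean ball of diameter $D$ and dimension $d=d_T\ge T^3$. Then $\underline C(\mathsf V_0)\ge L/\sqrt8$, even when the class is restricted to one fixed loss and i.i.d. constraints drawn before play.*

### 3.2 Bounded observations

**Theorem 3.3 (Lower bound without heavy tails).** *If $\mathcal K$ is not a segment, then $\underline C(\mathsf M_s)\ge c(s,L/2)$ for every $s\ge0$. The instances satisfy $\|\tilde q_t\|\le\widehat G$ almost surely and, for $s>0$, also $|\tilde v_t|\le s$.*

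Since $\mathsf M_\sigma\subseteq\mathsf V_\sigma$, this also gives $\underline C(\mathsf V_\sigma)\ge c(\sigma,L/2)>\sigma$.

*Proof mechanism.* The following heuristic explains the two exact-value constants. Scale a diameter to $[-1,1]$ and hide the comparator at a random endpoint. To sustain overspend $\rho$, the adversary must give the posterior mean variance $(2\rho/L)^2$ per round. With small steps, that martingale stays inside the interval with probability about $\exp(-\frac{\pi^2}8(2\rho/L)^2T)$. If it may wait and then jump to an endpoint, $\pi^2/8$ is replaced by $1$. Equating these probabilities to $R/T$ gives $L/\pi$ and $L/\sqrt8$.

## 4 Achievable guarantees with a scaled regularizer

### 4.1 A hyperbolic update

Choose $r'>r$ so close to $r$ that (2) still holds with $r'$. Translate and rescale actions by $r'$. Then $\mathcal K$ lies in the centered ball $\mathbb B$ of radius $r/r'<1$, and the gradient bound becomes $\tau=r'\widehat G$.

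> **Algorithm 1.** Input: a differentiable concave $h:\mathbb B\to(0,1]$ and a feedback rule.
>
> Set $\lambda=\tau\sqrt T$, $f=R/\Lambda^2$, $z_1=0$ and $S_1=0$. For $t=1,\dots,T$:
>
> 1. Play $x_t=\arg\min_{y\in\mathcal K}\{\langle S_t,y\rangle+\frac\lambda2\|y\|^2-f\cosh(z_t)h(y)\}$.
> 2. Use the rule to convert $(\tilde v_t,\tilde q_t)$ into a scalar $\Delta_t$ and a vector $g_t$.
> 3. Set $S_{t+1}=S_t+\tilde p_t+f\sinh(z_t)h(x_t)g_t$ and $z_{t+1}=[z_t+\Delta_t]_+$.

Both rules below have an accuracy parameter $\delta\in(0,1)$.

**Rule I (finite variance).** Take $h(y)=(1-\|y\|^2)/2$, so step 1 is one projection. Put $\kappa=(1+\delta)^4\tau^2/4$ and $\alpha=\sqrt{\Lambda/(\kappa T)}$. Let $\bar v_t$ be $\tilde v_t$ clipped to $[-\eta/\alpha,\eta/\alpha]$, and set

$$\Delta_t=\alpha\bar v_t-\kappa\alpha^2,\qquad g_t=\alpha(1+2k\alpha\bar v_t)\tilde q_t.$$

The constants $k,\eta>0$ depend only on $\delta$ and $r/r'$. They are chosen in Appendix B.2.

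**Rule II (third moments).** Take the profile for $(s,\tau)$ with $s>0$, and put $h(y)=e^{-V(\|y\|)}$ and $\alpha=\sqrt{2\Lambda/T}/c$. Let $(\bar v_t,\bar q_t)$ equal $(\tilde v_t,\tilde q_t)$ if $|\tilde v_t|+\|\tilde q_t\|\le\alpha^{-2/3}$, and zero otherwise. Set

$$a_t=\alpha\bar v_t-\delta\alpha^2,\qquad g_t=\alpha\bar q_t,\qquad\Delta_t=a_t-\tfrac{1+\delta}2Q_{x_t}(a_t,g_t),$$

where

$$Q_x(a,g)=\frac{\mu(\|x\|)}{s}\,a^2+\frac{\beta(\|x\|)}{\tau}\,\|g\|^2.$$

### 4.2 Regret and budget control

**Theorem 4.1 (Upper bounds).** *For every compact convex $\mathcal K$ and allowances (2), Algorithm 1 gives:*

1. *$\overline C(\mathsf V_0)\le r\widehat G/\sqrt2$ and $\limsup_{\sigma\downarrow0}\overline C(\mathsf V_\sigma)\le r\widehat G/\sqrt2$;*
2. *$\overline C(\mathsf M_s)\le c(s,r\widehat G)$ for every $s\ge0$.*

*For $\mathsf V_0$ and $\mathsf M_0$, the same constants are attainable for hard violation. All remainders are independent of the dimension.*

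### 4.3 Proof design

Write $h_x(y)=h(x)+\langle\nabla h(x),y-x\rangle$. The analysis reduces to a one-round condition: the rescaled regularizer must fit below its old tangent plane plus an affine function whose mean is nonpositive at feasible points.

**Lemma 4.2 (One-round certificate).** *Suppose $\Delta_t\le1$. Suppose there are affine functions $A_t$ with gradient $g_t$, and variables $b_t\ge0$, such that for all $y\in\mathcal K$,*

$$\cosh(z_{t+1})h(y)\le\cosh(z_t)h_{x_t}(y)+\sinh(z_t)h(x_t)A_t(y)+b_t. \tag{6}$$

*Assume $\mathbb E\sum_tb_t=O(\Lambda)$, and that $A_t(u)$ is integrable with $\mathbb E_tA_t(u)\le0$ for every $u\in\mathcal U$. Then for all large $T$,*

$$\mathbb E\mathrm{Reg}_T(u)\le R\quad(u\in\mathcal U),\qquad \mathbb E\max_I\sum_{t\in I}\Delta_t\le(1+o(1))\Lambda.$$

For quadratic $h$, condition (6) can be checked for arbitrarily large $g_t$. For small observations it becomes a curvature inequality, whose cost under Rule II is $\tau\beta+s\mu=c^2$ at every action. Appendix B gives the proofs.

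### 4.4 Consequences for the minimax constant

**Corollary 4.3 (Sharp constants).** *On every symmetric body, for allowances (2),*

$$\underline C(\mathsf V_0)=\overline C(\mathsf V_0)=\frac L{\sqrt8},\qquad \underline C(\mathsf M_0)=\overline C(\mathsf M_0)=\frac L\pi,$$

*and these are also the constants for hard violation. For $s>0$,*

$$\underline C(\mathsf M_s)=\overline C(\mathsf M_s)=\frac s{\cos\theta},\qquad\text{where }\theta\tan\theta=\frac L{2s}.$$

*Both $\underline C(\mathsf V_\sigma)$ and $\overline C(\mathsf V_\sigma)$ tend to $L/\sqrt8$ as $\sigma\downarrow0$. If (2) holds with $r=D/\sqrt2$, then the supremum of $\underline C(\mathsf V_0)$, or of $\overline C(\mathsf V_0)$, over all dimensions and all domains of diameter $D$ is $L/2$.*

*Proof.* Combine Theorems 3.1, 3.3 and 4.1 with $r=D/2$. For the last claim, Jung's theorem gives the upper bound. For the lower bound, take a regular simplex with $n+1$ vertices and edge length $D$. Apply Theorem 3.1 to the vertices of a facet, with $\phi=1$ on the facet and $\phi=0$ at the remaining vertex. Then $\varrho=D\sqrt{(n-1)/(2n)}\to D/\sqrt2$. □

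The order is now settled on every domain. By NCV (Theorem 4.1 and Eq. (53)), LEDGER has regret $2L\sqrt T+O(\log T)$ and, for large $T$, budget violation at most $137\sqrt{L^2+\sigma^2}\sqrt{T\log T}$. So for $R=C\sqrt T$ with $C>2L$ and every $\sigma\ge0$,

$$\frac{\sigma+L/2}{\sqrt8}\le\underline C(\mathsf V_\sigma)\le\overline C(\mathsf V_\sigma)\le137\sqrt{L^2+\sigma^2}.$$

**Scope of the guarantee.** The results are asymptotic, hold in expectation, and assume a known horizon and known second-moment bounds. The upper bounds do not cover noise-dependent comparators. The fixed-dimensional lower bounds use the adversary's view of $x_t$, although against a deterministic learner knowledge of the past suffices. We do not determine the constant on segments, on general nonsymmetric domains, or for $\mathsf V_\sigma$ at fixed $\sigma>0$.

## 5 Conclusion

Exact constraint values do not remove the logarithm from budget violation when gradients are noisy. On symmetric bodies its coefficient is $L/\sqrt8$ under finite variance and $L/\pi$ under bounded third moments. In the latter case, the equation $\theta\tan\theta=L/(2s)$ describes exactly how value noise and gradient noise combine.

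## A Constructions and proofs of the lower bounds

Throughout, the learner is admissible, $\delta>0$ is small and fixed, and $T$ is large. To *report* an affine function means to return its value and gradient at $x_t$ as $(\tilde v_t,\tilde q_t)$. Loss gradients are exact. We write $\mathbb P^j$ and $\mathbb E^j$ for probability and expectation in instance $I_j$.

### A.1 Proof of Theorem 3.1

Set

$$\zeta=(1-\delta)\Lambda/T,\qquad\tau=(1-\delta)\widehat G,\qquad\rho=\sqrt\zeta\,\big(\sigma+\tau(\varrho-\delta)\big)/\bar\phi.$$

Since $R=Te^{-\Lambda}$ and $T\zeta^2\to0$,

$$R(1-\zeta)^{-T}=Te^{-\delta\Lambda+o(1)}=o(T). \tag{7}$$

**Instances.** Call round $t$ *far* if $\|x_t-o\|>\delta$, and *near* otherwise. Instance $I_0$ has exact feedback. On a far round it uses $\gamma_t=0$ and $\ell_t(y)=G\langle\mathbf n_t,y\rangle$, where $\mathbf n_t$ is the unit vector from $o$ to $x_t$. On a near round it uses $\ell_t=0$ and $\gamma_t=\rho\phi$. A minimizer of $\phi$ is always feasible.

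Instance $I_i$, for $1\le i\le n$, treats far rounds in the same way. On a near round it uses $\ell_t=0$ and

$$\gamma_t=\rho\phi-\sqrt\zeta N_t,\qquad N_t(y)=\sigma+\frac\tau\varrho\langle u_i-o,y-x_t\rangle.$$

It reports $\rho\phi-\xi_tN_t/\sqrt\zeta$, where $\xi_t$ is a fresh Bernoulli$(\zeta)$ variable. After the first round with $\xi_t=1$, all functions and feedback are zero.

The report is unbiased, and its value variance is $(1-\zeta)\sigma^2$. Its gradient has root mean square at most $\tau+\rho\|\nabla\phi\|\le\widehat G$. The true constraints have slopes $o(1)$. On near rounds $N_t(u_i)\ge\sigma+\tau(\varrho-\delta)$, so $u_i$ is feasible in $I_i$. Hence all the instances belong to $\mathsf V_\sigma$.

**Few rounds are far.** Use the same learner seed in every instance. The run in $I_i$ agrees with the run in $I_0$ until some $\xi_t=1$. Given the seed, this has not happened before round $t$ with probability $(1-\zeta)^{k_t}$, where $k_t$ counts the earlier near rounds in $I_0$. This probability does not depend on $i$. If $W$ is the number of far rounds, then

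$$R\ge\frac1n\sum_{i=1}^n\mathbb E^i\mathrm{Reg}_T(u_i)=G\,\mathbb E^0\sum_{t\text{ far}}(1-\zeta)^{k_t}\|x_t-o\|\ge G\delta(1-\zeta)^T\,\mathbb E^0W.$$

By (7), $\mathbb E^0W=o(T)$.

**Overspend.** Each near round of $I_0$ has $v_t\ge\rho(1-\delta\|\nabla\phi\|)$, and far rounds have $v_t=0$. Thus

$$\mathbb E^0\mathrm{CCV}_T\ge\rho T\big(1-\delta\|\nabla\phi\|-o(1)\big).$$

Divide by $\sqrt{2T\Lambda}$, let $T\to\infty$, and then let $\delta\downarrow0$.

For the special cases, let $u_1,u_2$ be the endpoints of a diameter. If $\mathcal K$ has a point off their line, choose $\phi$ equal to $1$ on the line and $0$ at that point. On a segment choose $\phi(u_1)=0$ and $\phi(u_2)=2$. □

### A.2 Proof of Proposition 3.2

Rescale to the unit ball, so that $\widehat G=L/2$. Keep $\zeta$ as above and put $\rho=(1-\delta)\widehat G\sqrt\zeta$. The loss is always $G|y_1|$. Let $\upsilon_t$ be i.i.d. uniform on $[0,\delta]$.

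Instance $I_0$ has exact feedback and $\gamma_t(y)=\rho(1-y_1-\upsilon_t)$, so the basis vector $\mathbf e_1$ is feasible. For a unit vector $u\perp\mathbf e_1$, instance $I_u$ subtracts $\rho\langle u,y\rangle$ from this constraint. It returns exact values and $\tilde q_t=-\rho\mathbf e_1-\rho\xi_tu/\zeta$, with independent Bernoulli$(\zeta)$ variables $\xi_t$. This feedback satisfies (1). The action $u$ is feasible, and $\mathrm{Reg}_T(u)=G\sum_t|x_{t,1}|\ge0$.

Condition $I_u$ on $\xi_1=\dots=\xi_T=0$. Given any history, its next feedback law is within total variation $|\langle u,x_t\rangle|/\delta$ of that in $I_0$. Coupling round by round, the transcript laws are within $\delta^{-1}\mathbb E^0\sum_t|\langle u,x_t\rangle|$. The average of this bound over uniform $u$ is at most $T/(\delta\sqrt{d-1})=o(1)$. Hence, for some $u$,

$$R\ge G(1-\zeta)^T\Big(\mathbb E^0\sum_t|x_{t,1}|-o(T)\Big).$$

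By (7), $\mathbb E^0\sum_t|x_{t,1}|=o(T)$. Therefore $\mathbb E^0\mathrm{CCV}_T\ge\rho T(1-\delta-o(1))$. Let $\delta\downarrow0$. □

### A.3 Proof of Theorem 3.3

Rescale so that a diameter has endpoints $u_\pm=\pm\mathbf e$ with $\|\mathbf e\|=1$. Then $\widehat G=L/2$. Choose $u_0\in\mathcal K$ off this line, and affine functions $\phi_j$ with $\phi_j(u_i)=\mathbf 1\{i=j\}$ for $i,j\in\{+,-,0\}$.

Fix $0<\tau<\widehat G$. If $s>0$, fix $s'=\sigma_0\in(0,s)$. If $s=0$, put $\sigma_0=0$ and fix a small $s'>0$. Use the profile for $(s',\tau)$, write $c=c(s',\tau)$, and set

$$\alpha=(1-\delta)\sqrt{2\Lambda/T}/c.$$

Constants in $O(\cdot)$ below depend only on $s'$, $\tau$, $\mathcal K$ and the $\phi_j$.

**Instances.** Three instances $I_+,I_-,I_0$ maintain a state $m_t$, starting from $m_1=0$. Round $t$ is *far* if $\|x_t-m_t\mathbf e\|>\delta$. On a far round, feedback is exact, $\gamma_t=0$, and $m_{t+1}=m_t$. The loss is $G\langle\mathbf n_t,y\rangle$, where $\mathbf n_t$ is the unit vector from $m_t\mathbf e$ to $x_t$.

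On a near round the loss is zero. Evaluate the profile at $|m_t|$, and let $\varsigma$ be the sign of $m_t$, with $\varsigma=1$ at zero. Define

$$k_\pm=\frac{\pm\beta}{1\pm m_t},\qquad k_0=-\varsigma\mu,$$

$$N_t(y)=\varsigma\sigma_0+\tau\langle\mathbf e,y-x_t\rangle,\qquad H_t=\sum_jk_jN_t(u_j)\phi_j.$$

Instance $I_j$ uses the constraint $\gamma_t=\alpha(H_t-k_jN_t)$. It draws a sign $\xi_t\in\{-1,1\}$ with mean $\alpha k_j$, reports $\alpha H_t-\xi_tN_t$, and sets $m_{t+1}=m_t+\alpha\beta\xi_t$.

By Lemma 2.1, the $k_j$ are bounded and $|m_{t+1}-m_t|=O(\alpha(1-|m_t|))$. So the sign laws exist and $m_t$ stays in $(-1,1)$. The report is unbiased, the constraint has slope $O(\alpha)$, and $\gamma_t(u_j)=0$ in $I_j$. Also

$$|\tilde v_t|\le\sigma_0+O(\alpha),\qquad\|\tilde q_t\|\le\tau+O(\alpha),$$

and values are exact when $\sigma_0=0$. Thus all three instances belong to $\mathsf M_s$.

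**Regret under the mixture.** The seed and the signs determine the transcript in the same way in each instance. Let $\bar{\mathbb P}$ be the law under fair signs. The density of $\mathbb P^j$ with respect to $\bar{\mathbb P}$ gains a factor $1+\alpha k_j\xi_t$ on each near round. For $j=\pm$ this factor is $(1\pm m_{t+1})/(1\pm m_t)$, so the density just before the feedback of round $t$ is $1\pm m_t$. With $W$ the number of far rounds,

$$R\ge\frac12\sum_{j=\pm}\mathbb E^j\mathrm{Reg}_T(u_j)=G\,\bar{\mathbb E}\sum_{t\text{ far}}\|x_t-m_t\mathbf e\|\ge G\delta\,\bar{\mathbb E}W. \tag{8}$$

**Likelihood of the third instance.** Let $J_t$ be the density of $\mathbb P^0$ after round $t$, and put $Y_t=\log J_t+V(|m_{t+1}|)$. Then $Y_0=0$ and $Y_t\ge\log J_t$.

Since $\psi(0)=0$, the function $m\mapsto V(|m|)$ is $C^2$, with locally Lipschitz second derivative $\psi'(|m|)$. By the growth bounds of Lemma 2.1, its increments along $m_t$ are $O(\alpha)$ and its second-order Taylor remainders are $O(\alpha^3)$, uniformly in $m_t$. On a near round of $I_0$,

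$$\mathbb E_t\log(1+\alpha k_0\xi_t)=\tfrac12\alpha^2\mu^2+O(\alpha^3), \tag{9}$$

$$\mathbb E_t\big[V(|m_{t+1}|)-V(|m_t|)\big]=\alpha^2\big(-\psi\beta\mu+\tfrac12\beta^2\psi'\big)+O(\alpha^3).$$

Adding these and using (5),

$$\mathbb E_t[Y_t-Y_{t-1}]=\tfrac12\alpha^2\big[(\mu-\psi\beta)^2+\beta^2(\psi'-\psi^2)\big]+O(\alpha^3)=\tfrac12\alpha^2c^2+O(\alpha^3). \tag{10}$$

Far rounds leave $Y_t$ unchanged. Its total drift is therefore at most $(1-\delta)^2\Lambda+o(1)$, and its martingale part has variance $O(\Lambda)$. Chebyshev's inequality gives $\mathbb P^0(\log J_T>(1-\delta)\Lambda)=o(1)$. Together with (8), this yields

$$\mathbb E^0W\le e^{(1-\delta)\Lambda}\,\bar{\mathbb E}W+o(T)=o(T).$$

Furthermore, (9), (10) and $\log J_T\le Y_T$ give $\mathbb E^0\sum_{t\text{ near}}\mu^2\le(c^2+o(1))T$. By Cauchy–Schwarz, $\mathbb E^0\sum_{t\text{ near}}\mu\le(c+o(1))T$.

**Overspend.** Interpolating between $u_-$ and $u_+$,

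$$H_t(m_t\mathbf e)=\tfrac\beta2\big(N_t(\mathbf e)-N_t(-\mathbf e)\big)=\tau\beta.$$

The slope of $H_t$ is bounded. So by (5), each near round of $I_0$ has

$$v_t=\alpha\big(\tau\beta+\sigma_0\mu+O(\delta)\big)=\alpha\big(c^2-(s'-\sigma_0)\mu+O(\delta)\big).$$

Summing over rounds,

$$\mathbb E^0\mathrm{CCV}_T\ge(1-\delta)\sqrt{2T\Lambda}\,\big(c-(s'-\sigma_0)-O(\delta)-o(1)\big).$$

Let $T\to\infty$, then $\delta\downarrow0$, and finally $(s',\tau)\to(s,L/2)$. Continuity of $c$ completes the proof. □

## B Analysis of Algorithm 1

We use the normalization of Section 4.1 and take $T$ large. Constants may depend on $\tau,s,M,\delta$ and $r/r'$, but not on the dimension. For $u\in\mathcal U$, convexity gives

$$v_t\le\langle q_t,x_t-u\rangle\in[-2\tau,2\tau]. \tag{11}$$

If $\mathbb E_t\varepsilon_t^2\le\sigma^2$, Doob's $L^2$ inequality gives

$$\mathbb E\max_I\Big|\sum_{t\in I}\varepsilon_t\Big|\le4\sigma\sqrt T=o(\sqrt{T\Lambda}). \tag{12}$$

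### B.1 Proof of Lemma 4.2

Put $F_t=f\cosh z_t$ and $w_t=f\sinh(z_t)h(x_t)\ge0$. Both are $\mathcal F_t$-measurable, and they are bounded at each horizon because $z_t\le T$. As in the standard analysis of follow-the-regularized-leader, consider

$$\Psi_t(y)=\sum_{i<t}\big[\langle\tilde p_i,y-x_i\rangle+w_iA_i(y)\big]+\tfrac\lambda2\|y\|^2-F_th(y),$$

which $x_t$ minimizes over $\mathcal K$. By (6),

$$\Psi_{t+1}(y)\ge\big[\Psi_t(y)+F_t(h(y)-h_{x_t}(y))\big]+\langle\tilde p_t,y-x_t\rangle-fb_t.$$

The bracket is a quadratic with Hessian $\lambda I$ that agrees with $\Psi_t$ to first order at $x_t$. By first-order optimality, it is at least $\Psi_t(x_t)+\frac\lambda2\|y-x_t\|^2$ on $\mathcal K$. Hence

$$\min_{\mathcal K}\Psi_{t+1}\ge\min_{\mathcal K}\Psi_t-\frac{\|\tilde p_t\|^2}{2\lambda}-fb_t.$$

Since $\min\Psi_1\ge-f$, for every $n\le T$,

$$\sum_{t\le n}\langle\tilde p_t,x_t-u\rangle+F_{n+1}h(u)\le\frac\lambda2+f+\sum_{t\le n}\Big[\frac{\|\tilde p_t\|^2}{2\lambda}+fb_t+w_tA_t(u)\Big].$$

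Now let $n\le T$ be random with $\{t\le n\}\in\mathcal F_t$. Taking expectations and using convexity of the losses,

$$\mathbb E\mathrm{Reg}_n(u)+fh(u)\,\mathbb E\cosh z_{n+1}\le\tau\sqrt T+O(R/\Lambda)\le R. \tag{13}$$

The choice $n=T$ proves the regret bound.

Next let $n$ be the first round with $z_{n+1}\ge a$, or $T$ if there is none. We have $\mathrm{Reg}_n(u)\ge-2\tau T$ and $h(u)\ge\min_{\mathbb B}h>0$. So (13) gives $\mathbb P(\max_tz_t\ge a)=O(Te^{-a}/f)$. Integrating this tail,

$$\mathbb E\max_tz_t\le\log(T/f)+O(1)=\Lambda+2\log\Lambda+O(1).$$

Finally, $z_{t+1}\ge z_t+\Delta_t$ and $z_t\ge0$ imply $\sum_{t\in I}\Delta_t\le\max_tz_t$ for every interval $I$. □

**An identity for both rules.** For $z\ge0$, write $\omega=\tanh z\in[0,1]$. Then $\cosh([z+\Delta]_+)\le(1+\chi)\cosh z$, where

$$\chi=\omega\sinh\Delta+\cosh\Delta-1=\omega\Delta+\tfrac12\Delta^2+O(|\Delta|^3)\qquad(|\Delta|\le1).$$

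To verify (6), we bound

$$\Xi:=(1+\chi)h(y)-h_x(y)-\omega h(x)\langle g,y-x\rangle$$

and multiply by $\cosh z$. Rearranging gives

$$\Xi=\chi h(x)+\langle\chi\nabla h(x)-\omega h(x)g,\,y-x\rangle-(1+\chi)\big(h_x(y)-h(y)\big). \tag{14}$$

### B.2 Proof of Theorem 4.1, part 1

**One round.** Here $h_x(y)-h(y)=\frac12\|y-x\|^2$. Maximize (14) over $y$, then use Young's inequality and $\omega h(x)\le\frac12$. There are constants $C_\delta>0$ and $\eta_0\in(0,1)$ such that, for $|\Delta|\le\eta_0$ and every $g$,

$$\Xi\le\chi h(x)+\frac{\|\chi x+\omega h(x)g\|^2}{2(1+\chi)}\le\omega h(x)\Big(\Delta+\frac{1+\delta}4\|g\|^2\Big)+C_\delta\Delta^2. \tag{15}$$

Choose $k=C_\delta/\min_{\mathbb B}h$ and $\eta=\min\{\eta_0/2,\delta/(2k)\}$.

Following NCV, define for the analysis

$$v_t^\circ=\max\{v_t,-2\tau\},\qquad\bar v_t^\circ=\mathrm{clip}(v_t^\circ+\varepsilon_t),\qquad\Delta_t^\circ=\alpha\bar v_t^\circ-\kappa\alpha^2.$$

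Then $\Delta_t\le\Delta_t^\circ$ and $|\Delta_t^\circ|\le\eta_0$. Since $\cosh([\cdot]_+)$ is nondecreasing, we may apply (15) with $\Delta_t^\circ$. Using $\cosh z\le\sinh z+1$, we obtain (6) with

$$A_t(y)=\Delta_t^\circ+k(\Delta_t^\circ)^2+\tfrac{1+\delta}4\|g_t\|^2+\langle g_t,y-x_t\rangle,\qquad b_t=k(\Delta_t^\circ)^2.$$

Because $|v_t^\circ|\le2\tau$, we have $\mathbb E\sum_tb_t=O(\alpha^2T)=O(\Lambda)$.

**Mean at a feasible point.** For large $T$, $2\tau\le\eta/(2\alpha)$. Both $|v_t^\circ+\varepsilon_t-\bar v_t^\circ|$ and $[\tilde v_t-\bar v_t]_+$ are then at most $[|\varepsilon_t|-\eta/(2\alpha)]_+\le\alpha\varepsilon_t^2/\eta$. With $\Gamma_t=v_t^\circ+2k\alpha(v_t^\circ)^2$, it follows that

$$\mathbb E_t\big[\Delta_t^\circ+k(\Delta_t^\circ)^2\big]\le\alpha\Gamma_t-\kappa\alpha^2+\alpha^2\sigma^2(2k+1/\eta)+O(\alpha^4).$$

Let $v_t^c=\mathrm{clip}(v_t)$. Then $|\bar v_t-v_t^c|\le|\varepsilon_t|$, $1+2k\alpha v_t^c\ge0$, and $v_t^cv_t^\circ\ge(v_t^\circ)^2$. By (11), $\langle q_t,x_t-u\rangle\ge v_t^\circ$. Cauchy–Schwarz therefore gives

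$$\mathbb E_t\langle g_t,x_t-u\rangle\ge\alpha(1+2k\alpha v_t^c)v_t^\circ-4k\alpha^2\sigma\tau\ge\alpha\Gamma_t-4k\alpha^2\sigma\tau.$$

Also $\mathbb E_t\|g_t\|^2\le(1+\delta)^2\alpha^2\tau^2$. The terms in $\Gamma_t$ cancel, leaving

$$\mathbb E_tA_t(u)\le\alpha^2\Big[\tfrac14(1+\delta)^3\tau^2-\kappa+\sigma^2(2k+1/\eta)+4k\sigma\tau+o(1)\Big].$$

For all sufficiently small $\sigma\ge0$ this is negative for large $T$, so Lemma 4.2 applies.

**True windows.** We have $v_t\le\Delta_t/\alpha+\kappa\alpha+[\tilde v_t-\bar v_t]_+-\varepsilon_t$. Lemma 4.2 and (12) give

$$\mathbb E\mathrm{WCV}_T\le(1+o(1))\frac\Lambda\alpha+\alpha T\Big(\kappa+\frac{\sigma^2}\eta\Big)=\Big((1+\delta)^2\tau+\frac{\sigma^2}{\eta\sqrt\kappa}+o(1)\Big)\sqrt{T\Lambda}.$$

Set $\sigma=0$ or let $\sigma\downarrow0$. Then let $\delta\downarrow0$ and $r'\downarrow r$.

**Hard violation.** With exact values, the learner can replace the constraint and its feedback by zero whenever $v_t\le0$. This event is $\mathcal F_t$-measurable, so the modified instance lies in the same class and keeps every feasible comparator. Its budget violation equals the original hard violation. □

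### B.3 Proof of Theorem 4.1, part 2

**Curvature.** Evaluate the profile at $\|x\|$ and put $\mathbf n=x/\|x\|$. Then $\nabla h/h=-\psi\mathbf n$, and

$$P:=-\frac{\nabla^2h}{h}=(\psi'-\psi^2)\,\mathbf n\mathbf n^\top+\frac\psi{\|x\|}\,(I-\mathbf n\mathbf n^\top).$$

By (5), the radial eigenvalue equals $(\tau+s\psi)/\beta$ and the tangential eigenvalue is at least $\tau/\beta$. Both are smooth functions of the radius and equal $\theta^2$ at zero. Hence $h$ is strongly concave on $\mathbb B$ and has a Lipschitz Hessian there, with dimension-free constants.

Let $g_{\mathbf n}=\langle g,\mathbf n\rangle$. By Cauchy–Schwarz,

$$(g_{\mathbf n}+a\psi)^2\le(\tau+s\psi)\big(g_{\mathbf n}^2/\tau+\psi a^2/s\big).$$

Combining this with the eigenvalue bounds and $\mu=s+\psi\beta$,

$$a^2+\|g+a\psi\mathbf n\|_{P^{-1}}^2\le Q_x(a,g). \tag{16}$$

At $x=0$ this holds by continuity.

**One round.** Write $\nu=|a|+\|g\|$ and $Q=Q_x(a,g)$, so $Q\asymp\nu^2$ uniformly on $\mathbb B$. For $\Delta=a-\frac{1+\delta}2Q$ and small $\nu$,

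$$\chi=\omega a-\omega\tfrac{1+\delta}2Q+\tfrac12a^2+O(\nu^3).$$

By strong concavity, the last two terms of (14) have a nonpositive sum unless $\|y-x\|=O(\nu)$. In that range, Taylor's theorem shows that their sum divided by $h(x)$ is

$$-\omega\langle g+a\psi\mathbf n,y-x\rangle-\tfrac12\|y-x\|_P^2+O(\nu^3)\le\tfrac12\|g+a\psi\mathbf n\|_{P^{-1}}^2+O(\nu^3).$$

Together with (16), this gives, for all $y\in\mathbb B$ and sufficiently small $\nu$,

$$\frac{\Xi}{h(x)}\le\omega a+\tfrac12Q-\omega\tfrac{1+\delta}2Q+O(\nu^3)\le\omega a+(1-\omega)\tfrac{1+\delta}2Q.$$

Under Rule II, $\nu\le\alpha^{1/3}+\delta\alpha^2\to0$. Since $(1-\omega)\cosh z=e^{-z}\le1$, condition (6) holds with

$$A_t(y)=a_t+\langle g_t,y-x_t\rangle,\qquad b_t=Q_{x_t}(a_t,g_t).$$

**Expectations for $s>0$.** The third-moment bounds give

$$\mathbb E_t\big[|\tilde v_t-\bar v_t|+\|\tilde q_t-\bar q_t\|\big]=O(\alpha^{4/3}).$$

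By (11), $\mathbb E_tA_t(u)\le-\delta\alpha^2+O(\alpha^{7/3})\le0$. By (5),

$$\mathbb E_tb_t\le\alpha^2(s\mu+\tau\beta)+O(\alpha^3)=\alpha^2c^2+O(\alpha^3).$$

So Lemma 4.2 applies. Sum the identity

$$\alpha v_t=\Delta_t+\tfrac{1+\delta}2b_t+\delta\alpha^2+\alpha(\tilde v_t-\bar v_t)-\alpha\varepsilon_t$$

over a window, and use (12) with $\sigma=s$ and $\alpha^2c^2T=2\Lambda$. This gives

$$\alpha\,\mathbb E\mathrm{WCV}_T\le\big(2+\delta+2\delta/c^2+o(1)\big)\Lambda. \tag{17}$$

Since $2\Lambda/\alpha=c\sqrt{2T\Lambda}$, letting $\delta\downarrow0$ and $r'\downarrow r$ proves the claim.

**Exact values.** Zero out the rounds with $v_t\le0$ as in B.2, and run Rule II with an arbitrary fixed $s>0$. The modified levels satisfy $0\le v_t\le2\tau$, so $v_t^2\le2\tau v_t$ and

$$\mathbb E_tb_t\le\alpha^2c^2+O(\alpha^2v_t)+O(\alpha^3).$$

This is still $O(\alpha^2)$, so Lemma 4.2 applies. The left side of (17) becomes $\alpha\,\mathbb E\mathrm{ICV}_T$, and the right side gains $O(\alpha^2)\,\mathbb E\mathrm{ICV}_T$. Moving that term to the left changes the bound by a factor $1+o(1)$. Let $\delta\downarrow0$, $s\downarrow0$ and $r'\downarrow r$ to obtain the coefficient $c(0,r\widehat G)=2r\widehat G/\pi$. □
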